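# A Short Proof for Planar $s$–$t$ Flow with Vertex Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuller and Naor showed that, in a planar network with one source and one sink, vertex capacities can be traded for edge capacities without losing planarity or changing the value of the maximum flow. Kaplan and Nussbaum later showed how to recover the flow function in linear time. We give a short proof of both results. It cancels flow only around faces, and then applies Euler's formula once. The single source-sink bounds of Khuller and Naor follow from the corresponding algorithms for edge capacities. We do not reprove their separate $O(n^{1.5}\log n)$ bound for circulations with lower bounds.

## 1. Introduction

Maximum flow is a classical example of a problem for which planarity leads to faster algorithms. With one source, one sink and capacities on the edges alone, it takes $O(n\log n)$ time [BK]. It takes $O(n)$ time in an *$st$-planar* graph, where the source and sink share a face [Ha], [HKRS]. These algorithms do not directly accommodate vertex capacities, since the usual device of splitting a vertex can make the graph nonplanar.

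Khuller and Naor [KhN] overcame this with a reduction that preserves planarity and the minimum cut. They obtained sequential and parallel algorithms for the minimum cut (their Lemma 3.1 and Theorems 3.2 and 3.4). By separate arguments they computed the flow function in $st$-planar graphs (their Theorems 4.2 and 4.5). In its primal form, due to Zhang, Liang and Jiang [ZLJ], the reduction replaces each vertex by a ring. A flow in the ring network may still overload an original vertex. Zhang, Liang and Chen [ZLC] proposed to repair this by cancelling flow cycles, but Kaplan and Nussbaum [KaN] showed that cancelling arbitrary cycles can fail.

The simplest proof we know that covers all the single source-sink cases is that of [KaN]. It has three parts. The equality of flow values is taken from the dual cut lemma of [KhN]. A Jordan curve argument shows that an acyclic flow which extends to the rings is legal. Finally, the flow is made acyclic without losing its extension. This last part lifts an innermost flow cycle to a residual cycle of the ring network, by an induction around each ring that it meets.

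In this paper we observe that acyclicity is more than is needed. It is enough to cancel flow that circulates *around a face*, in any order. Such a cancellation extends to the rings for an immediate reason (Lemma 3.2), and when none is possible, a count of corners shows that the flow is legal (Lemma 3.3). Thus the value, the cut and the flow function come from one argument, which uses no dual cuts, residual graphs or innermost cycles.

The results hold for directed or undirected planar graphs with one source, one sink and nonnegative real capacities on edges and vertices. Section 3 proves the reduction. Section 4.1 implements it with heaps, giving a maximum flow and a minimum cut in $O(n\log n)$ time. Section 4.2 is needed only for the linear and parallel bounds. The circulation bound [KhN, Theorem 4.9], which allows many sources and sinks with fixed demands, is not proved here; we return to it in Section 5.

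Several ingredients are borrowed. Our ring is that of [ZLJ], shifted by a circulation so that integer capacities stay integral. Our heights are a local form of Hassin's potentials [Ha]. The corner count is that of Guattery and Miller [GM], which Wang [Wa] applied to acyclic flows in this setting. The algorithm of Section 4.2 is that of [KaN], which builds on [KNK], and there only the analysis is ours. Our contribution is the restriction to faces, and the shorter proof that it permits.

## 2. Terminology and preliminaries

Let $G$ be a connected, loopless directed graph embedded in the plane, with $n$ vertices and $O(n)$ edges. An undirected edge is represented by two opposite edges. Vertices other than the source $s$ and the sink $t$ are called *inner*. Each edge $e$ has a capacity $c(e)\ge 0$, and each inner vertex $v$ has a capacity $c(v)\ge 0$. An unconstrained vertex is given the sum of all the edge capacities.

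We assume that $s$ has just one edge, which leaves it, and that $t$ has just one edge, which enters it. To arrange this, attach a new terminal to each old one, by an edge having the capacity of the old terminal. If the old terminals share a face, put both new ones in it.

A *flow* is a function $f$ on the edges with $0\le f(e)\le c(e)$ that is conserved at the inner vertices. Its *value* is the flow on the edge into $t$. It is *legal* if at most $c(v)$ units enter each inner vertex $v$. A *cut* is a set of edges and inner vertices that meets every directed $s$–$t$ path. By path decomposition, the total capacity of a cut is at least the value of any legal flow.

The *support* of $f$ is the plane graph $H$ formed by the edges with $f(e)>0$ and their endpoints. A flow of value zero can be replaced by the zero flow, which is legal. We therefore assume that the flows to be repaired have positive value, so that $s$ and $t$ belong to $H$.

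A *corner* of a plane graph is the sector between two cyclically consecutive edges at a vertex. A vertex of degree $d$ has $d$ corners. Looking along its direction, an edge has a left face and a right face, which may coincide. At each endpoint it has a *left corner* and a *right corner*, lying in these faces.

We use Euler's formula in the following form. A plane graph with $N$ vertices, none isolated, $M$ edges and $k$ components has $M-N+k+1$ faces. Applying this to each component separately shows that the face boundaries consist of $M-N+2k$ closed walks in all.

For the running times we use three known results, none of which involves vertex capacities.

1. A maximum $s$–$t$ flow and a minimum cut in a directed planar graph with edge capacities can be found in $O(n\log n)$ time [BK].
2. If the graph is $st$-planar, both are given by one planar single-source shortest path computation with nonnegative lengths [Ha]. Such a computation takes $O(n)$ time [HKRS].
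3. There are heaps that support insertion, finding and deleting the minimum, melding, and adding a constant to all keys, each in $O(\log n)$ time [Ta2, Chapter 3].

## 3. Computing the minimum cut

**Reduction:** Replace each inner vertex $v$ of degree $d$ by a *ring*: a clockwise directed cycle of $d$ edges, each of capacity $c(v)$. Attach the edges of $v$ to the $d$ ring vertices, one to each, in their cyclic order. Call the result $G^\circ$.

The network $G^\circ$ is planar, has only edge capacities, and is built in $O(n)$ time. Its faces are those of $G$ together with the interiors of the rings. In particular, it is $st$-planar if $G$ is.

It is convenient to record the flow on the rings in the corners of the support.

**Definition 1:** *A height function for a flow $f$ with support $H$ assigns to each corner of $H$ at each inner vertex $v$ a number $h\in[0,c(v)]$, so that every edge $e$ of $H$ at $v$ satisfies*

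$$h(\text{left corner of } e \text{ at } v)-h(\text{right corner of } e \text{ at } v)=f(e). \tag{1}$$

Equivalently, as we go clockwise around $v$, the height rises by $f(e)$ at each entering edge and falls by $f(e)$ at each leaving edge.

**Lemma 3.1:** *A flow in $G$ extends to a flow in $G^\circ$ if and only if it has a height function. Every legal flow has one.*

**Proof:** Conservation at a ring vertex attached to $e$ says that the ring edge on the left of $e$ carries $f(e)$ more than the one on its right. Hence all ring edges within one corner of $H$ carry the same amount, and the conditions on these amounts are those of Definition 1. Rings that $H$ does not touch can be left empty.

Now let $f$ be legal. The rises and falls around $v$ sum to zero, so (1) has a solution at $v$ whose lowest height is $0$. No height then exceeds the total rise, which is the flow entering $v$ and is at most $c(v)$. □

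For a face $F$ of $H$, let $L(F)$ be the set of edges of $H$ that have $F$ on their left. Let $R(F)$ be the set of those that have $F$ on their right.

**Definition 2:** *A face $F$ of $H$ is a left eddy if $R(F)=\emptyset$, and a right eddy if $L(F)=\emptyset$. To cancel an eddy is to subtract, from every edge on its boundary, the least flow $\varepsilon$ on these edges.*

**Lemma 3.2:** *If a flow has a height function, then cancelling an eddy gives a flow of the same value that also has a height function.*

**Proof:** Let $F$ be a left eddy. Lower by $\varepsilon$ the height of every corner in $F$. Such a corner is the left corner of some $e\in L(F)$, so by (1) its height was at least $f(e)\ge\varepsilon$. Thus the heights stay in range.

An edge of $L(F)$ has its left corners in $F$ and its right corners outside $F$, and no other edge has a corner in $F$. Hence (1) still holds, and summing it around a vertex gives conservation. When an edge leaves the support, the corners that merge have equal heights. The edge into $t$ has the same face on both sides, so it bounds no eddy and the value is unchanged.

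For a right eddy, raise the corners in $F$ by $\varepsilon$ instead. Each is the right corner of some $e\in R(F)$, so its height was at most $c(v)-f(e)\le c(v)-\varepsilon$. □

**Lemma 3.3:** *A flow that has a height function and no eddy is legal.*

**Proof:** Let $H$ have $N$ vertices, $M$ edges and $k$ components. Call a corner *mixed* if one of its edges enters the vertex and the other leaves it, and *pure* otherwise.

A face $F$ with $b$ boundary walks has at least $4-2b$ pure corners. This is trivial if $b\ge2$. If $b=1$, the walk follows some edge forwards and some edge backwards, because $L(F)$ and $R(F)$ are both nonempty. It therefore switches between the two at least twice, and each switch occurs at a pure corner. Summing over the faces, the number of pure corners is at least

$$4(M-N+k+1)-2(M-N+2k)=2M-2(N-2).$$

There are $2M$ corners, so at most $2(N-2)$ are mixed. Each of the $N-2$ inner vertices of $H$ has an entering edge and a leaving edge, and hence at least two mixed corners. So each has exactly two.

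It follows that the edges of $H$ entering an inner vertex $v$ are consecutive. Across them the height rises by the whole flow entering $v$, which is therefore at most $c(v)$. □

**Theorem 3.4:** *Let $G$ be a planar network with one source, one sink, and edge and vertex capacities. The maximum value of a legal flow in $G$ equals the maximum flow value $\lambda$ of $G^\circ$. If a maximum flow of $G^\circ$ is restricted to $G$, and eddies are cancelled in any order until none remains, the result is a maximum legal flow (for $\lambda=0$, take the zero flow). A minimum cut of $G^\circ$ yields a minimum cut of $G$ in $O(n)$ time.*

**Proof:** By Lemma 3.1, no legal flow has value above $\lambda$, and the restricted flow has a height function. Each cancellation removes an edge from the support, so the process ends. By Lemmas 3.2 and 3.3 it ends with a legal flow of value $\lambda$.

Let $X$ be the source side of a minimum cut of $G^\circ$. Let $K$ consist of the edges of $G$ that leave $X$ and the vertices whose rings are split by $X$. A path from $s$ in $G$ that avoids $K$ never leaves $X$, so $K$ is a cut. If the ring of $v$ is split, then one of its edges, of capacity $c(v)$, leaves $X$. Hence $K$ has capacity at most $\lambda$, and is minimum. □

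## 4. Computing the flow function

Theorem 3.4 already describes an algorithm, and it remains to run it quickly. We make two passes, the first for left eddies and the second for right eddies. Both implementations below only add, subtract and compare. Hence, for integer capacities, an integral flow in $G^\circ$ yields an integral flow in $G$.

### 4.1. The sequential algorithm

The bookkeeping resembles that used for optimum branchings [Ta1]. Faces of the support only merge, so we keep them in a union-find structure. We initialize it from the faces of $G$ by uniting across the edges that carry no flow. With each face $F$ we store the number $|R(F)|$ and a heap containing $L(F)$, keyed by flow. We also list the faces with $|R(F)|=0$.

While the list is nonempty, the first pass removes a face $F$ from it and does the following.

**Step 1.** Subtract the minimum key from all keys in the heap of $F$, and extract the edges whose key is now zero.

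**Step 2.** For each extracted edge, decrement the count of the face on its right. If the faces on its two sides are still distinct, unite them, melding their heaps and adding their counts.

**Step 3.** If the resulting face has count zero, put it on the list.

The faces absorbed by $F$ had positive counts and were not on the list, so the list remains correct. Each edge lies in just one heap and is extracted at most once, and every iteration extracts an edge. The pass therefore takes $O(n\log n)$ time, including reading the final flow from the heaps.

The second pass is the same with $L$ and $R$ exchanged. It creates no left eddy. Indeed, cancelling a right eddy $F$ changes only edges of $R(F)$, and merges $F$ with at least one other face $F'$. The set $R(F')$ is nonempty and survives, so the merged face is not a left eddy. Thus no eddy remains after the two passes. Applying [BK] to $G^\circ$, we obtain:

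**Theorem 4.1:** *In a directed or undirected planar network with one source, one sink, and edge and vertex capacities, a maximum legal flow and a minimum cut can be found in $O(n\log n)$ time.*

### 4.2. The linear time and parallel algorithms

Each pass can be replaced by one shortest path computation. Let $g$ be a flow in $G^\circ$ with restriction $f$. Put $u(e)=f(e)$ on the edges of $G$, and $u(e)=c(v)$ on the ring of $v$. Write $\ell(e)$ and $r(e)$ for the left and right faces of $e$ in $G^\circ$. Given a function $p$ on the faces of $G^\circ$, define

$$g_p(e)=g(e)-p(\ell(e))+p(r(e)).$$

The added terms telescope around each vertex, so $g_p$ is conserved and has the same value as $g$. The conditions $0\le g_p\le u$ read

$$p(\ell(e))\le p(r(e))+g(e),\qquad p(r(e))\le p(\ell(e))+u(e)-g(e). \tag{2}$$

These are the shortest path inequalities for dual edges $r(e)\to\ell(e)$ of length $g(e)\ge0$ and $\ell(e)\to r(e)$ of length $u(e)-g(e)\ge 0$. Let $o$ be the face incident with $t$. Among the solutions of (2) with $p(o)=0$, the pointwise largest is $p(x)=\operatorname{dist}(o,x)$, and the pointwise smallest is $p(x)=-\operatorname{dist}(x,o)$.

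**Lemma 4.2:** *The restriction of $g_p$ to $G$ has no left eddy if $p$ is the largest solution, and no right eddy if $p$ is the smallest.*

**Proof:** Suppose that it has a left eddy $F$, with least boundary flow $\varepsilon$. Raise $p$ by $\varepsilon$ on the faces of $G$ within $F$. Do the same on the ring interior of each vertex that lies in $F$ and is not in the support.

Since a ring has its interior on the right, this subtracts $\varepsilon$ from the edges of $L(F)$ and from the ring edges in the corners of $F$, and changes nothing else. That is the cancellation of Lemma 3.2, so (2) still holds. Also $p(o)$ is still zero, since the edge into $t$ bounds no eddy. Hence $p$ was not the largest solution. For a right eddy, lower $p$ in the same way. □

**Lemma 4.3:** *Let $f''\le f'$ be flows in $G$ of the same value. If $f'$ has no left eddy, then neither has $f''$.*

**Proof:** Let $H''\subseteq H'$ be the supports, and suppose that $F$ is a left eddy of $H''$. Start in a face of $H'$ within $F$. It is on the right of some edge $e$ of $H'$. Since $R(F)=\emptyset$, the edge $e$ is not in $H''$, so we can cross it and remain in $F$. Continue until a face repeats.

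This gives a simple closed curve that crosses no edge of $H''$. It crosses at least one edge of $H'$, and always from right to left. The circulation $f'-f''$ then has nonzero net flow across the curve, which is impossible. □

**Theorem 4.4:** *For a planar network $G$ with one source and one sink, a maximum flow of $G^\circ$ can be converted into a maximum legal flow of $G$ by two planar single-source shortest path computations with nonnegative lengths, and hence in $O(n)$ time. If $G$ is $st$-planar, a maximum legal flow and a minimum cut can be found by three such computations, in $O(n)$ time altogether.*

**Proof:** Replace $g$ by $g_p$ for the largest solution $p$. Recompute $u$ from the new flow, and repeat with the smallest solution. The second step increases the flow on no edge of $G$, so by Lemmas 4.2 and 4.3 no eddy remains. The restriction to $G$ is legal by Lemmas 3.1 and 3.3, and maximum by Theorem 3.4. In the $st$-planar case, one further computation supplies the initial flow and the cut [Ha]. □

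Apart from the subroutine calls, these algorithms and the cut conversion of Theorem 3.4 only label faces and rings and perform local arithmetic. Given the embedding, this takes $O(\log n)$ time on $O(n)$ processors by pointer jumping. The parallel cost is therefore that of the subroutines, and we may use the ones quoted in [KhN].

For $st$-planar graphs, their shortest path routine gives both the cut and the flow function in $O(\log^2 n\log\log n)$ time on $O(n^{1.5})$ processors. For arbitrary $s$ and $t$, the edge-capacity algorithm of [MN], in the implementation they quote, applies to $G^\circ$ unchanged. It gives the minimum cut in $O(\log^3 n\log\log n)$ time on $O(n^{1.5})$ processors. Together with Theorems 4.1 and 4.4, this matches or improves every bound in Theorems 3.2, 3.4, 4.2 and 4.5 and Section 3.2 of [KhN].

## 5. Conclusions and open problems

With one source and one sink, the reduction rests on two facts. Cancelling flow around a face keeps the heights in range, and a flow with no such face enters each vertex on consecutive edges.

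The count in Lemma 3.3 is tight for two terminals, and the reduction can fail when there are more. Take a vertex of capacity $1$ with four unit edges that alternately come from sources and go to sinks. The heights $0,1,0,1$ let two units pass through its ring.

For this reason our argument does not give the $O(n^{1.5}\log n)$ circulation bound of [KhN, Theorem 4.9]. The proof there calls for an adaptation of the uppermost path algorithm to residual networks. That adaptation is not spelled out, and we have not been able to supply it. At a saturated vertex like the one above, one residual path may use the two entering edges while another uses the two leaving edges. These paths cross, but they cannot exchange their continuations, since that would need spare capacity at the vertex.

A slightly weaker bound follows from much heavier tools. Splitting the vertices and removing the lower bounds gives a network with $O(n)$ edges, and recursive planar separators give it an elimination tree of depth $O(\sqrt n)$. The algorithm of [DOSV, Theorem 1.4] finds a maximum flow in $m^{1+o(1)}D$ time on $m$ edges, given such a tree of depth $D$. This yields $n^{3/2+o(1)}$ time. Is there an elementary algorithm that attains $O(n^{1.5}\log n)$ for arbitrary capacities?

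## References

[BK] G. Borradaile and P. N. Klein, *An $O(n\log n)$ algorithm for maximum $st$-flow in a directed planar graph*, Journal of the ACM, Vol. 56, Article 9 (2009).

[DOSV] D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, arXiv:2510.20368 (2025).

[GM] S. Guattery and G. L. Miller, *A contraction procedure for planar directed graphs*, Proceedings of the 4th ACM Symposium on Parallel Algorithms and Architectures (1992).

[Ha] R. Hassin, *Maximum flow in $(s,t)$ planar networks*, Information Processing Letters, Vol. 13, p. 107 (1981).

[HKRS] M. R. Henzinger, P. Klein, S. Rao and S. Subramanian, *Faster shortest-path algorithms for planar graphs*, Journal of Computer and System Sciences, Vol. 55, pp. 3–23 (1997).

[KaN] H. Kaplan and Y. Nussbaum, *Maximum flow in directed planar graphs with vertex capacities*, Algorithmica, Vol. 61 (2011). Our description follows arXiv:0905.0451.

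[KhN] S. Khuller and J. Naor, *Flow in planar graphs with vertex capacities*, Technical Report 90-1089, Cornell University (1990). Journal version: Algorithmica, Vol. 11, pp. 200–225 (1994). Statement numbers refer to the report.

[KNK] S. Khuller, J. Naor and P. Klein, *The lattice structure of flow in planar graphs*, SIAM Journal on Discrete Mathematics, Vol. 6, pp. 477–490 (1993).

[MN] G. L. Miller and J. Naor, *Flow in planar graphs with multiple sources and sinks*, Proceedings of the 30th Annual Symposium on Foundations of Computer Science, pp. 112–117 (1989).

[Ta1] R. E. Tarjan, *Finding optimum branchings*, Networks, Vol. 7, pp. 25–35 (1977).

[Ta2] R. E. Tarjan, *Data Structures and Network Algorithms*, SIAM (1983).

[Wa] Y. Wang, *Maximum integer flows in directed planar graphs with multiple sources and sinks and vertex capacities*, arXiv:1804.08683. Conference version in SODA (2019).

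[ZLC] X. Zhang, W. Liang and G. Chen, *Computing maximum flows in undirected planar networks with both edge and vertex capacities*, COCOON, Lecture Notes in Computer Science, Vol. 5092, pp. 577–586 (2008).

[ZLJ] X. Zhang, W. Liang and H. Jiang, *Flow equivalent trees in node-edge-capacitated undirected planar graphs*, Information Processing Letters, Vol. 100 (2006).
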